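\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cK{\mathcal K}
\newcommand\cP{\mathcal P}
\newcommand\cU{\mathcal U}
\newcommand\cV{\mathcal V}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\title{Price of Anarchy for Strongly Unstable\\ Linear Quadratic Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

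\begin{document}
\maketitle

\begin{abstract}
In scalar linear quadratic mean field games with suitably positive coefficients, the price of anarchy is known to tend to one as the dynamics become strongly unstable. We determine how far this extends to games with $d$ states and $m$ controls, assuming constant coefficients, a fixed horizon $T$, nondegenerate noise, and matrix positivity conditions on the costs. When a growth rate $b\to\infty$ is added to every state, the price of anarchy of a generic game tends to one if and only if $m$ divides $d$. With several positive growth rates proportional to $b$, the generic criterion is that $m$ divide the multiplicity of each. For a common rate we compute the generic limit, and the $b^{-2}$ correction when $m$ divides $d$. An explicit family in dimension three realizes every limit in $(1,\infty)$, and one of its members has price of anarchy of order at least $b^{-6}e^{4bT}$. If the growth acts through the population mean instead, and a terminal cost matrix is invertible, the price of anarchy of a generic game grows like $b^{2\lceil d/m\rceil-1}$.
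\end{abstract}

\section{\textbf{Introduction}}

The price of anarchy ($PoA$) compares the cost of a worst equilibrium with the cost of a social optimum \cite{KP}. Ba\c{s}ar and Zhu \cite{BZ} studied it for differential games. For the mean field games of \cite{HMC,LL}, Cardaliaguet and Rainer \cite{CR} estimated the loss of efficiency by partial differential equation methods, and Carmona, Graves and Tan \cite{CGT} computed the $PoA$ of scalar linear quadratic games with interaction through states and controls. For vector valued linear quadratic models, Graber \cite{Graber} gave conditions under which an equilibrium solves a control problem, and Huang and Yang \cite{HY} compared the two costs by means of Riccati equations. Bensoussan, Li and Yam \cite{BLY} gave sufficient conditions for a unique equilibrium and an example with none. Interpolations between the game and the social optimum are studied in \cite{CDDL,CLSY}.

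Our starting point is Proposition 7 of \cite{CGT}. It shows that $PoA\to1$ when the coefficient of a player's own state in the drift tends to $+\infty$, and that $PoA\to\infty$ when the coefficient of the population mean does. The first statement requires no smallness of the interactions, which suggests that strong instability might always force selfish players to act efficiently. We show that in higher dimension this holds, generically, only under an arithmetic condition. Under Assumption \ref{ass} below, our results are as follows. Here \emph{generic} means outside the zero set of a nonzero polynomial in the data.
\begin{itemize}\itemsep=0pt
\item Add to the states positive growth rates proportional to $b\to\infty$. For a generic game, $PoA\to1$ if and only if the number of controls divides the multiplicity of every rate (Theorem \ref{thm:div}).
\item For a common rate, controllable dynamics and a transversality condition, the limit is explicit (Theorem \ref{thm:formula}). If the controls act independently and the controllability indices are not all equal, an arbitrarily small interaction in the drift can make it larger than one (Corollary \ref{cor}).
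\item If the growth acts through the mean, and a terminal cost matrix is invertible, a generic game with $d$ states and $m$ controls has $PoA\sim c\,b^{2\lceil d/m\rceil-1}$, with $c>0$ explicit (Proposition \ref{prop:mean} and Remark \ref{rem:generic}).
\item With three states and two controls, the $PoA$ can grow exponentially in the regime where the scalar $PoA$ tends to one (Proposition \ref{prop:example}).
\end{itemize}
We know of no earlier result on these limits for $d>1$, or on their exact rates for $d=1$.

The reason for the arithmetic condition is a count of dimensions. In a time of order $1/b$, both the players and the planner must cancel $d$ unstable modes, which imposes the same $d$ moment conditions on their mean controls. Each chooses that control in a $d$-dimensional space of exponential polynomials. Generically the two spaces lie in a common space of dimension $m\sum_i\lceil d_i/m\rceil$, where the $d_i$ are the multiplicities. When this number equals $d$, the two controls have no room to differ.

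Several of the tools are classical. Rescaling along the Kalman filtration, and the resulting exponent of the optimal cost, go back to Seidman's work on fast controls \cite{Seidman}. The splitting into decaying and growing solutions is that of Wilde and Kokotovi\'c \cite{WK}. That minimum energy stabilization reflects the unstable poles, whatever the control weight, is explained in \cite{KS}. The comparison of the two spaces parallels Kruskal's criterion \cite{Kruskal} for least squares to be efficient. The separation of mean and variance follows \cite{CGT}.

We work directly with an infinite population on a fixed interval $[0,T]$. A representative player has state $X_t\in\RR^d$ and a square integrable adapted control $\alpha_t\in\RR^m$. Given the mean state $\bar\mu_t$ and mean control $\bar\nu_t$ of the population,
\begin{equation}
dX_t=\big[A_bX_t+\bar A_b\bar\mu_t+B\alpha_t+\bar B\bar\nu_t\big]dt+\sigma dW_t,\qquad X_0=\xi,
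\label{eq:state}
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $\xi\in L^2$ is independent of $W$. Fix
\[
\Lambda=\diag(\lambda_1I_{d_1},\dots,\lambda_nI_{d_n}),\qquad d_1+\dots+d_n=d,
\]
with distinct $\lambda_i>0$. We let $b\to\infty$, with all other data fixed, in one of two regimes:
\[
\text{(I)}\quad A_b=b\Lambda+A,\ \ \bar A_b=\bar A;\qquad\qquad
\text{(II)}\quad A_b=A,\ \ \bar A_b=bI+\bar A.
\]
We write $\hat A=A+\bar A$, $\hat A_b=A_b+\bar A_b$ and $\hat B=B+\bar B$.

\subsubsection*{\textbf{Cost Functionals}}
With $|v|_R^2=v^\top Rv$, the running and terminal costs are
\begin{align*}
f(x,\bar\mu,\alpha,\bar\nu)&=\tfrac12\big[|x|_Q^2+|x-S\bar\mu|_{\bar Q}^2+|\alpha|_R^2+|\alpha-\bar S\bar\nu|_{\bar R}^2\big],\\
g(x,\bar\mu)&=\tfrac12\big[|x|_{Q_T}^2+|x-S_T\bar\mu|_{\bar Q_T}^2\big].
\end{align*}
As in \cite{CGT}, the superscripts $u$, $w$ and $\eta$ refer to the equilibrium mean, the planner's mean and the fluctuations. Set
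\[
Q^u=Q+\bar Q(I-S),\qquad Q^w=Q+(I-S)^\top\bar Q(I-S),\qquad Q^\eta=Q+\bar Q.
\]
Define $R^u,R^w,R^\eta$ from $(R,\bar R,\bar S)$, and $D^u,D^w,D^\eta$ from $(Q_T,\bar Q_T,S_T)$, in the same way.

\begin{assumption}\label{ass}
The matrix $\sigma$ is invertible, and $Q,\bar Q,R,\bar R,Q_T,\bar Q_T$ are symmetric and positive semidefinite. For $*\in\{u,w,\eta\}$, the symmetric parts of $Q^*$ and $R^*$ are positive definite, and that of $D^*$ is positive semidefinite.
\end{assumption}
For $d=m=1$, the inequalities on $Q^*,R^*,D^*$ are those of Theorem 1 in \cite{CGT}.

\subsection{\textbf{Nash Equilibrium and Centralized Control}}
The cost of the representative player is
\begin{equation}
\EE\Big[\int_0^Tf(X_t,\bar\mu_t,\alpha_t,\bar\nu_t)\,dt+g(X_T,\bar\mu_T)\Big].
\label{eq:cost}
\end{equation}
The social cost $SC(\alpha)$ is its value when $\bar\mu_t=\EE X_t$ and $\bar\nu_t=\EE\alpha_t$ in (\ref{eq:state}) and (\ref{eq:cost}). A control is an equilibrium if it minimizes (\ref{eq:cost}) when the flows that it generates are held fixed. The planner minimizes $SC$, and we denote the minimum by $SC^{MKV}$. All the optimizers below are affine feedbacks, so restricting to Markovian controls, as in \cite{CGT}, changes nothing.

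\subsection{\textbf{Price of Anarchy}}
The $PoA$ is the supremum of $SC(\alpha)/SC^{MKV}$ over equilibria. In each of our results we prove that exactly one equilibrium exists for large $b$. Denoting its social cost by $SC^{MFG}$, we then have
\[
PoA=1+\frac{\Delta SC}{SC^{MKV}},\qquad \Delta SC=SC^{MFG}-SC^{MKV}.
\]
Sections \ref{sub:mfg} and \ref{sub:mkv} reduce both problems to ordinary differential equations. The general results are in section \ref{sub:theory} and the example is in section \ref{sub:example}. The differential equations are solved for large $b$ in Appendix \ref{app}.

\section{\textbf{Price of Anarchy under Strong Instability}}

\subsection{\textbf{The Mean Field Game}}\label{sub:mfg}
Put $x_t=\EE X_t$, $a_t=\EE\alpha_t$, $\tilde X=X-x$ and $\tilde\alpha=\alpha-a$. Then $d\tilde X_t=(A_b\tilde X_t+B\tilde\alpha_t)dt+\sigma dW_t$, and (\ref{eq:cost}) equals
\[
\Big[\int_0^Tf(x_t,\bar\mu_t,a_t,\bar\nu_t)dt+g(x_T,\bar\mu_T)\Big]
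+\frac12\EE\Big[\int_0^T\big(|\tilde X_t|_{Q^\eta}^2+|\tilde\alpha_t|_{R^\eta}^2\big)dt+|\tilde X_T|_{D^\eta}^2\Big].
\]
The two terms can be minimized separately. The second is a standard regulator which does not involve the flows. Let $\frac12x^\top\eta_tx$ be the value of its noiseless version started from $x$ at time $t$. Its unique minimizer is the centered control $\tilde\alpha_t=-(R^\eta)^{-1}B^\top\eta_t\tilde X_t$, and its minimum is
\begin{equation}
h_{var}=\frac12\tr(\eta_0\Cov\xi)+\frac12\int_0^T\tr(\eta_t\sigma\sigma^\top)\,dt.
\label{eq:hvar}
\end{equation}
The first term is strictly convex in $a$, so Pontryagin's conditions are necessary and sufficient. After setting $\bar\mu=x$ and $\bar\nu=a$ in them, equilibria correspond one to one to solutions of
\begin{equation}
\dot x=\hat A_bx+\hat Ba,\quad a=-(R^u)^{-1}B^\top y,\quad \dot y=-A_b^\top y-Q^ux,\quad x_0=\EE\xi,\quad y_T=D^ux_T.
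\label{eq:u}
\end{equation}
A solution $(x^u,a^u)$ has social cost $h_{var}+J(a^u)$, where
\[
J(a)=\frac12\int_0^T\big(|x_t|_{Q^w}^2+|a_t|_{R^w}^2\big)dt+\frac12|x_T|_{D^w}^2,\qquad \dot x=\hat A_bx+\hat Ba,\quad x_0=\EE\xi.
\]

\subsection{\textbf{The Control Problem of McKean-Vlasov Type}}\label{sub:mkv}
The same decomposition gives $SC^{MKV}=h_{var}+\min J$. The minimizer $(x^w,a^w)$ is the unique solution of
\begin{equation}
\dot x=\hat A_bx+\hat Ba,\quad a=-(R^w)^{-1}\hat B^\top y,\quad \dot y=-\hat A_b^\top y-Q^wx,\quad x_0=\EE\xi,\quad y_T=D^wx_T.
\label{eq:w}
\end{equation}
Expanding the quadratic functional $J$ around its minimizer yields
\begin{equation}
2\Delta SC=\int_0^T\big(|a^u_t-a^w_t|_{R^w}^2+|x^u_t-x^w_t|_{Q^w}^2\big)dt+|x^u_T-x^w_T|_{D^w}^2.
\label{eq:gap}
\end{equation}

\subsection{\textbf{Theoretical Results}}\label{sub:theory}
Throughout, $\eps=1/b$, and $c>0$ is a constant independent of $b$ that may change from line to line. Orthogonality of functions refers to the unweighted inner product of $L^2(\RR_+;\RR^m)$, while $\|\beta\|_w^2=\int_0^\infty|\beta(\tau)|^2_{R^w}d\tau$.

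A \emph{scaling of order} $k\ge1$ for a pair $(A,B)$ is a matrix $M_\eps$, analytic near $\eps=0$ and invertible for small $\eps\ne0$, such that
\[
\cA_\eps=M_\eps^{-1}(\Lambda+\eps A)M_\eps,\qquad \cB_\eps=M_\eps^{-1}B,\qquad \Pi_\eps=\eps^{k-1}M_\eps^{-1}
\]
extend analytically to $\eps=0$, with $(\cA_0,\cB_0)$ controllable and $\Pi_0\ne0$. The matrix $\cA_0$ then has the same eigenvalues as $\Lambda$, and
\[
\cU=\big\{\tau\mapsto\cB_0^\top e^{-\tau\cA_0^\top}p:\ p\in\RR^d\big\}
\]
is a $d$-dimensional subspace of $L^2(\RR_+;\RR^m)$. Objects attached to another pair carry the same hat or primes as that pair.

The systems (\ref{eq:u}) and (\ref{eq:w}), and the optimality system defining $\eta$, all have the form
\begin{equation}
\begin{gathered}
\dot x=(b\Lambda+A')x+B'a,\qquad a=-(R^*)^{-1}(B'')^\top y,\\
\dot y=-(b\Lambda+A'')^\top y-Q^*x,\qquad y_T=D^*x_T
\end{gathered}
\label{eq:bvp}
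\end{equation}
in regime (I), with $x_0$ given. For $*=u$ we have $(A',B')=(\hat A,\hat B)$ and $(A'',B'')=(A,B)$. Both pairs equal $(\hat A,\hat B)$ for $*=w$, and both equal $(A,B)$ for $*=\eta$. Given scalings of the two pairs, put
\begin{equation}
\Gamma_0^*=\int_0^\infty e^{-\tau\cA_0'}\cB_0'(R^*)^{-1}(\cB_0'')^\top e^{-\tau(\cA_0'')^\top}d\tau.
\label{eq:Gamma}
\end{equation}
This matrix is invertible if and only if no nonzero element of $(R^*)^{-1}\cU''$ is orthogonal to $\cU'$. The Gramians $\Gamma^w_0$ and $\Gamma_0^\eta$ are always positive definite. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:layer}
Under Assumption \ref{ass}, suppose that the two pairs in (\ref{eq:bvp}) have scalings of order $k$ and that $\Gamma_0^*$ is invertible. There are analytic matrices $\Gamma_\eps=\Gamma_0^*+O(\eps)$ and $\Omega_\eps=(\cA''_\eps)^\top+O(\eps^2)$, independent of $T$, with the following properties. For large $b$, (\ref{eq:bvp}) has a unique solution, and uniformly on $[0,T]$,
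\[
a_t=b^k\beta^*_\eps(bt)+O(e^{-cb}),\qquad x_t=b^{k-1}M'_\eps\zeta^*_\eps(bt)+O(e^{-cb}),
\]
where
\begin{equation}
\beta^*_\eps(\tau)=-(R^*)^{-1}(\cB''_\eps)^\top e^{-\tau\Omega_\eps}\Gamma_\eps^{-1}\Pi'_\eps x_0,\qquad
\zeta^*_\eps(\tau)=\Gamma_\eps e^{-\tau\Omega_\eps}\Gamma_\eps^{-1}\Pi'_\eps x_0.
\label{eq:profiles}
\end{equation}
Moreover $\dot\zeta^*_\eps=\cA'_\eps\zeta^*_\eps+\cB'_\eps\beta^*_\eps$, and
\begin{equation}
\int_0^\infty e^{-\tau\cA'_\eps}\cB'_\eps\beta^*_\eps(\tau)\,d\tau=-\Pi'_\eps x_0.
\label{eq:moments}
\end{equation}
\end{lemma}

The eigenvalues of $\Omega_0$ are positive. Hence the profiles (\ref{eq:profiles}) decay exponentially, uniformly for small $\eps$, and are smooth functions of $\eps$ with values in $L^2$. Note also that $\beta_0^*$ is the only element of $(R^*)^{-1}\cU''$ satisfying (\ref{eq:moments}) at $\eps=0$.

\begin{proposition}\label{prop:general}
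Consider regime (I) under Assumption \ref{ass}, and suppose that $(A,B)$ and $(\hat A,\hat B)$ have scalings of the same order $k$. Then
\begin{equation}
SC^{MKV}=\tfrac12b^{2k-1}\big(V+\|\beta_0^w\|_w^2+o(1)\big),
\label{eq:mkv}
\end{equation}
where $V=\tr\big[\Pi_0^\top(\Gamma_0^\eta)^{-1}\Pi_0(\Cov\xi+T\sigma\sigma^\top)\big]>0$. If $\Gamma_0^u$ is invertible, there is a unique equilibrium for large $b$, and
\begin{equation}
\lim_{b\to\infty}PoA=1+\frac{\|\beta^u_0-\beta^w_0\|_w^2}{V+\|\beta^w_0\|_w^2}.
\label{eq:limit}
\end{equation}
If in addition $\beta_0^u=\beta_0^w$, then, with $\delta=\partial_\eps(\beta^u_\eps-\beta^w_\eps)|_{\eps=0}$,
\begin{equation}
\lim_{b\to\infty}b^2(PoA-1)=\frac{\|\delta\|_w^2}{V+\|\beta^w_0\|_w^2}.
\label{eq:rate}
\end{equation}
\end{proposition}

\begin{proof}
In Lemma \ref{lem:layer} the running cost of the state is $O(b^{2k-3})$ and the terminal cost is exponentially small. Thus $2J(a^w)=b^{2k-1}(\|\beta_0^w\|_w^2+o(1))$. Applying the lemma with $*=\eta$, initial state $x$ and horizon $T-t>0$ gives likewise
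\begin{equation}
b^{1-2k}x^\top\eta_tx\longrightarrow\int_0^\infty|\beta_0^\eta|_{R^\eta}^2d\tau=x^\top\Pi_0^\top(\Gamma_0^\eta)^{-1}\Pi_0x.
\label{eq:etalimit}
\end{equation}
We need a bound that is uniform in $t$. If $T-t\le\eps$, the zero control shows that $\eta_t=O(1)$. Suppose $T-t>\eps$. Since $(\cA_0,\cB_0)$ is controllable, the system $\dot\zeta=\cA_\eps\zeta+\cB_\eps\beta$ can be steered from $\Pi_\eps x$ to $0$ in unit time with $\beta,\zeta=O(|x|)$, uniformly for small $\eps$. Extend both by zero. The control $s\mapsto b^k\beta(b(s-t))$ produces the state $b^{k-1}M_\eps\zeta(b(s-t))$, at cost $O(b^{2k-1}|x|^2)$. So $b^{1-2k}\eta_t$ is uniformly bounded, and dominated convergence in (\ref{eq:hvar}) proves (\ref{eq:mkv}). We have $V>0$ because $\Pi_0\ne0$ and $\sigma$ is invertible.

If $\Gamma_0^u$ is invertible, Lemma \ref{lem:layer} gives a unique equilibrium, and (\ref{eq:gap}) becomes
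\[
2b^{1-2k}\Delta SC=\|\beta^u_\eps-\beta^w_\eps\|_w^2+\eps^2\int_0^\infty|\hat M_\eps(\zeta^u_\eps-\zeta^w_\eps)|_{Q^w}^2d\tau+O(e^{-cb}).
\]
This proves (\ref{eq:limit}). If $\beta^u_0=\beta^w_0$, then $\zeta_0^u$ and $\zeta_0^w$ solve the same initial value problem. The second term is then $O(\eps^4)$, and the first is $\eps^2\|\delta\|_w^2+O(\eps^3)$. This proves (\ref{eq:rate}).
\end{proof}

We can now state the main result. Let $A_{ii}$ be the $i$-th diagonal block of $A$ and $B_i$ the $i$-th block row of $B$, in the block structure of $\Lambda$. Call $(A,B)$ \emph{regular} if, for every $i$, the first $d_i$ columns of $[B_i,\ A_{ii}B_i,\ A_{ii}^2B_i,\ \dots]$ are linearly independent. A generic pair is regular, since the pair in Case 2 below is.

\begin{theorem}\label{thm:div}
Consider regime (I) under Assumption \ref{ass}.
\begin{itemize}
\item Suppose that $m$ divides every $d_i$. If $(A,B)$ and $(\hat A,\hat B)$ are regular, there is a unique equilibrium for large $b$, and
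\[
PoA=1+O(b^{-2}).
\]
\item Suppose that $m$ does not divide some $d_i$. There is a nonzero polynomial $\cP$ in the entries of $(A,\bar A,B,\bar B,R,\bar R,\bar S,\EE\xi)$, with $R,\bar R$ ranging over symmetric matrices, that depends only on $\Lambda$ and $m$ and has the following property. If $\cP\ne0$, there is a unique equilibrium for large $b$, and
\[
1<\lim_{b\to\infty}PoA<\infty.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $k_i=\lceil d_i/m\rceil$ and $k=\max_ik_i$. We first construct a scaling of order $k$ for any regular pair.

Let $\mathsf P_i(\eps)$ be the spectral projection of $\Lambda+\eps A$ for the group of eigenvalues near $\lambda_i$. It is analytic in $\eps$, being a contour integral of the resolvent. Then $Z_\eps=\sum_i\mathsf P_i(\eps)\mathsf P_i(0)$ satisfies $Z_0=I$, and
\[
Z_\eps^{-1}(\Lambda+\eps A)Z_\eps=\diag\big(\lambda_iI+\eps A_i(\eps)\big)
\]
with $A_i(\eps)$ analytic. The term of order $\eps$ on the left is $A$ plus a commutator with $\Lambda$. Such a commutator has zero diagonal blocks, so $A_i(0)=A_{ii}$. Let $B_i(\eps)$ be the $i$-th block row of $Z_\eps^{-1}B$, and let $K_i(\eps)$ consist of the first $d_i$ columns of $[B_i(\eps),A_i(\eps)B_i(\eps),\dots]$. By regularity, $K_i(\eps)$ is invertible near $0$.

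Give the basis vector $e_l$ of $\RR^{d_i}$ the level $j(l)=\lfloor(l-1)/m\rfloor\le k_i-1$. The matrix $K_i(\eps)^{-1}A_i(\eps)K_i(\eps)$ sends $e_l$ to $e_{l+m}$ when $l+m\le d_i$. When $l+m>d_i$, no basis vector has level above $j(l)+1$. So this matrix raises levels by at most one. The columns of $K_i(\eps)^{-1}B_i(\eps)$ span the vectors of level zero. Set
\[
M_\eps=Z_\eps\diag\big(K_i(\eps)\Delta_i(\eps)\big),\qquad \Delta_i(\eps)=\diag\big(\eps^{j(l)}\big)_{l\le d_i}.
\]
The $(l',l)$ entry of $K_i^{-1}A_iK_i$ enters $\cA_\eps$ multiplied by $\eps^{1+j(l)-j(l')}$. It follows that $\cA_\eps$, $\cB_\eps$ and $\Pi_\eps$ are analytic, that $\Pi_0\ne0$, and that $\cA_0=\diag(\lambda_iI+N_i)$, where $N_i$ raises levels by exactly one and $N_ie_l=e_{l+m}$ for $l+m\le d_i$. Each block is controllable and the $\lambda_i$ are distinct, so $(\cA_0,\cB_0)$ is controllable. Since $N_i^{k_i}=0$,
\begin{equation}
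\cU\subset\cK^m,\qquad \cK=\spn\{\tau^je^{-\lambda_i\tau}:\ 1\le i\le n,\ 0\le j<k_i\}.
\label{eq:K}
\end{equation}

\textbf{Case 1:} $m$ divides every $d_i$. Then $\dim\cK^m=m\sum_ik_i=d$, so $\cU=\hat\cU=\cK^m$. This space is invariant under multiplication by constant matrices. Hence $(R^u)^{-1}\cU=\hat\cU$ and $\Gamma_0^u$ is invertible. The difference $\beta^u_0-\beta_0^w$ belongs to $\hat\cU$, and by (\ref{eq:moments}) it is orthogonal to $\hat\cU$. It is therefore zero, and (\ref{eq:rate}) applies.

\textbf{Case 2:} $m$ does not divide some $d_i$. In particular $m\ge2$. On regular pairs, the entries of $N_i$, $\cB_0$ and $\Pi_0$ are rational functions of the data. By (\ref{eq:Gamma}) and (\ref{eq:profiles}), so are $\det\Gamma_0^u$ and $\|\beta_0^u-\beta_0^w\|_w^2$. Let $\cP$ be the product of their numerators and of all the $\det K_i(0)$ and $\det\hat K_i(0)$. By (\ref{eq:limit}), it suffices to find one instance with regular pairs, $\Gamma_0^u$ invertible and $\beta_0^u\ne\beta_0^w$.

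Take $\bar A=0$, $\bar B=0$, and $A$ block diagonal, with $A_{ii}e_l=e_{l+m}$ and $B_ie_l=e_l$. Here a basis vector of $\RR^{d_i}$ with index above $d_i$ is read as zero. Then $Z_\eps=I$, $K_i=I$, $\cA_0=\Lambda+A$ and $\cB_0=B$, so
\[
\cU=\hat\cU=\cK_1\times\dots\times\cK_m,\qquad \cK_l=\spn\{\tau^je^{-\lambda_i\tau}:\ l+jm\le d_i\}.
\]
We have $\cK_1=\cK$, whereas $\cK_m$ lacks $\tau^{k_i-1}e^{-\lambda_i\tau}$ whenever $m$ does not divide $d_i$. Take $R=\bar R=I/2$ and $\bar S=I-Y$, where $Y$ is the quarter turn in the plane $(e_1,e_m)$ with $Ye_1=e_m$. Then $R^w=R^\eta=I$, and $R^u=(I+Y)/2$ has positive definite symmetric part. As $\cU=\hat\cU$, this makes $\Gamma_0^u$ invertible.

Choose $i_0$ with $k_{i_0}=k$, and let $\EE\xi$ be the vector $e_{1+(k-1)m}$ of block $i_0$, so that $\Pi_0\EE\xi=\EE\xi$. By (\ref{eq:moments}), $\beta_0^w=\psi e_1$, where $\psi\in\cK$ is nonzero and orthogonal to all the functions listed in (\ref{eq:K}) except $\tau^{k-1}e^{-\lambda_{i_0}\tau}$. Put $\kappa=\sum_ik_i$. The Laplace transform of $\psi$ is
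\[
\frac{\rho(s)}{\prod_i(s+\lambda_i)^{k_i}},
\]
with $\rho$ a nonzero polynomial of degree at most $\kappa-1$. The orthogonality relations give $\rho$ a total of $\kappa-1$ zeros at the positive points $\lambda_i$, counted with multiplicity. Thus $\rho(-\lambda_i)\ne0$, and $\psi$ has a nonzero coefficient on every $\tau^{k_i-1}e^{-\lambda_i\tau}$. So $\psi\notin\cK_m$, and $R^u\beta_0^w=\psi(e_1+e_m)/2\notin\cU$. Since $R^u\beta_0^u\in\cU$, we conclude that $\beta_0^u\ne\beta_0^w$.
\end{proof}

For the rest of the paper's results we take $\Lambda=I$. The limit can then be computed, for nongeneric pairs as well. Let $(A,B)$ be controllable. Let $\cV_j$ be the span of the columns of $B,AB,\dots,A^{j-1}B$, with $\cV_0=\{0\}$, and let $k$ be the least integer with $\cV_k=\RR^d$. Let $P_j$ be the orthogonal projection onto $\cV_{j+1}\cap\cV_j^\perp$, and put
\[
F_j=P_jA^jB,\qquad E_j=(\ker F_j)^\perp\subset\RR^m.
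\]
The matrices $F_j$ and $P_j$ have the same range, so $\sum_j\dim E_j=d$. The number $\dim E_j$ counts the controllability indices larger than $j$ \cite{Brunovsky}. We call the pair \emph{balanced} if its $m$ controllability indices are equal. Equivalently, $d=km$, or $E_j=\RR^m$ for all $j<k$.

When $(\hat A,\hat B)$ is also controllable, we use the transversality condition
\begin{equation}
\RR^m=(R^u)^{-1}E_j\oplus\ker\hat F_j\qquad\text{for all }j\ge0.
\label{eq:T}
\end{equation}
It implies $\hat k=k$. It holds whenever $\hat E_j=E_j$ for all $j$, because $R^u$ has positive definite symmetric part. In particular it holds when both pairs are balanced. We drop the subscript of $F_j$, $E_j$, $\hat F_j$ and $\hat E_j$ when $j=k-1$. Put $z=\hat P_{k-1}\EE\xi$, and let $v^u,v^w$ be the unique vectors with
\[
v^u\in(R^u)^{-1}E,\qquad v^w\in(R^w)^{-1}\hat E,\qquad \hat Fv^u=\hat Fv^w=z.
\]
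Finally, with $^+$ denoting the Moore--Penrose inverse, set
\[
V_1=\tr\big[\big(F(R^\eta)^{-1}F^\top\big)^+(\Cov\xi+T\sigma\sigma^\top)\big]>0.
\]

\begin{remark}\label{rem:generic}
For regular pairs, $k=\lceil d/m\rceil$ and $E_j=\hat E_j=\RR^m$ for $j<k-1$, while $E$ and $\ker\hat F$ have bases that depend rationally on the data. Condition (\ref{eq:T}) is then the nonvanishing of one determinant, which is nonzero when $\bar A=0$ and $\bar B=0$. So generically $k=\lceil d/m\rceil$, condition (\ref{eq:T}) holds, and $z\ne0$.
\end{remark}

\begin{theorem}\label{thm:formula}
Consider regime (I) with $\Lambda=I$, under Assumption \ref{ass}. Suppose that $(A,B)$ and $(\hat A,\hat B)$ are controllable and satisfy (\ref{eq:T}). Then there is a unique equilibrium for large $b$, and
\begin{equation}
\lim_{b\to\infty}PoA=1+\frac{|v^u-v^w|_{R^w}^2}{V_1+|v^w|_{R^w}^2}.
\label{eq:formula}
\end{equation}
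If both pairs are balanced, then $v^u=v^w=:v$ and
\begin{equation}
\lim_{b\to\infty}b^2(PoA-1)=\frac{|\Theta v|_{R^w}^2}{4\,(V_1+|v|_{R^w}^2)},\qquad
\Theta=(R^u)^{-1}C_{k-1}^\top R^u-(R^w)^{-1}\hat C_{k-1}^\top R^w,
\label{eq:second}
\end{equation}
where the $m\times m$ matrices $C_j$ are defined by $A^kB=\sum_{j<k}A^jBC_j$, and the $\hat C_j$ likewise.
\end{theorem}

\begin{proof}
Step 1: We identify the space $\cU$. Take $M_\eps=\sum_{j<k}\eps^jP_j$. Since $A\cV_{j+1}\subset\cV_{j+2}$, we have $P_iAP_j=0$ for $i>j+1$. Hence
\[
\cA_\eps=I+\sum_{i\le j+1}\eps^{1+j-i}P_iAP_j,\qquad\cB_\eps=B,\qquad\Pi_0=P_{k-1}.
\]
Thus $\cA_0=I+N$ with $N=\sum_jP_{j+1}AP_j$, and induction gives $N^jB=F_j$. This shows that $(\cA_0,B)$ is controllable, so $M_\eps$ is a scaling of order $k$. It also shows that $E_0\supset E_1\supset\cdots$, and that
\begin{equation}
e^{-\tau N}B=\sum_{j<k}\frac{(-\tau)^j}{j!}F_j.
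\label{eq:exp}
\end{equation}
Let $L_j(\tau)=(-\tau)^j/j!+\cdots$ be the Laguerre polynomials, which are orthonormal for $e^{-\tau}d\tau$. The functions $\ell_j(\tau)=\sqrt2e^{-\tau}L_j(2\tau)$ are orthonormal in $L^2(\RR_+)$. The vectors $F_j^\top p=F_j^\top P_jp$ range independently over the $E_j$. As the $E_j$ decrease,
\[
\cU=\bigoplus_{j<k}\tau^je^{-\tau}E_j=\bigoplus_{j<k}\ell_jE_j.
\]

Step 2: We compute the limit. Suppose that $\sum_j\ell_jv_j$, with $v_j\in(R^u)^{-1}E_j$, is orthogonal to $\hat\cU$. Then $v_j\in\ker\hat F_j$, so $v_j=0$ by (\ref{eq:T}). Hence $\Gamma_0^u$ is invertible. Next,
\[
\int_0^\infty\frac{(-\tau)^j}{j!}e^{-\tau}\ell_{k-1}(\tau)d\tau=\begin{cases}0,&j<k-1,\\2^{1/2-k},&j=k-1.\end{cases}
\]
Together with (\ref{eq:exp}), this identifies the unique solutions of (\ref{eq:moments}) at $\eps=0$:
\begin{equation}
\beta_0^u=-2^{k-1/2}\ell_{k-1}v^u,\qquad\beta_0^w=-2^{k-1/2}\ell_{k-1}v^w.
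\label{eq:beta0}
\end{equation}
In the same way $\beta_0^\eta=-2^{k-1/2}\ell_{k-1}(R^\eta)^{-1}F^\top(F(R^\eta)^{-1}F^\top)^+x$ in (\ref{eq:etalimit}), so $V=2^{2k-1}V_1$. Now (\ref{eq:limit}) gives (\ref{eq:formula}). The computations of $\beta_0^w$ and $V$ did not use (\ref{eq:T}).

Step 3: We compute the correction for balanced pairs. Here $\hat F$ is injective, so $v^u=v^w=v$. From $(\cA_\eps-I)^j\cB_\eps=\eps^jM_\eps^{-1}A^jB$ we get
\[
(\cA_\eps-I)^k\cB_\eps=\sum_{j<k}\eps^{k-j}(\cA_\eps-I)^j\cB_\eps C_j=\eps(\cA_\eps-I)^{k-1}\cB_\eps C_{k-1}+O(\eps^2).
\]
The operator $\cD=-(1+d/d\tau)$ multiplies $e^{-\tau\Omega_\eps}$ by $\Omega_\eps-I$, and for $*=u$ we have $\Omega_\eps=\cA_\eps^\top+O(\eps^2)$. By (\ref{eq:profiles}), for each $\tau$,
\[
\cD^k\beta_\eps^u=\eps(R^u)^{-1}C_{k-1}^\top R^u\,\cD^{k-1}\beta^u_\eps+O(\eps^2).
\]
The same holds for $\beta^w_\eps$ with $R^w$ and $\hat C_{k-1}$. Both profiles are jointly analytic in $(\eps,\tau)$, so we may subtract and differentiate at $\eps=0$. Using (\ref{eq:beta0}) and $\cD^j\ell_j=2^{j+1/2}e^{-\tau}$, we find
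\[
\cD^k\delta=-2^{2k-1}e^{-\tau}\Theta v.
\]
So $\delta$ is $e^{-\tau}$ times a polynomial of degree at most $k$. Subtracting the two identities (\ref{eq:moments}) and dividing by $\eps$ shows that $\delta$ is orthogonal to $\hat\cU=\bigoplus_{j<k}\ell_j\RR^m$. Therefore $\delta=-2^{k-3/2}\ell_k\Theta v$, and (\ref{eq:rate}) gives (\ref{eq:second}).
\end{proof}

\begin{remark}
For $m=1$, the Cayley--Hamilton theorem gives $C_{k-1}=\tr A$, so $\Theta=-\tr\bar A$. The rate $b^{-2}$ is then exact whenever $\tr\bar A\ne0$ and $z\ne0$. This includes the scalar model of \cite{CGT} when the mean state enters the drift and $\EE\xi\ne0$.
\end{remark}

\begin{corollary}\label{cor}
Consider regime (I) with $\Lambda=I$, under Assumption \ref{ass}. Let $(A,B)$ be controllable, with $B$ of rank $m$.
\begin{itemize}
\item If $(A,B)$ is balanced, then $PoA\to1$ for all costs, all $\xi$, and all sufficiently small $\bar A$ and $\bar B$.
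\item If $(A,B)$ is not balanced, and $\bar B,\bar Q,\bar R,\bar Q_T$ all vanish, then there are arbitrarily small $\bar A$, with $(\hat A,B)$ controllable, and deterministic $\xi$ such that $\lim PoA>1$.
\end{itemize}
Consequently, for $m\le d$, the limit is one for all games with both pairs controllable and $B,\hat B$ of rank $m$ if and only if $m\in\{1,d\}$.
\end{corollary}

\begin{proof}
Being balanced is an open condition, so Theorem \ref{thm:formula} gives the first claim.

If $(A,B)$ is not balanced, $E$ is a proper nonzero subspace of $\RR^m$. Choose an $m\times m$ matrix $Y$ close to $I$ with $Y^\top E\ne E$. The matrix $\tilde Y=I+B(Y-I)B^+$ is close to $I$ and satisfies $\tilde YB=BY$. Put $\hat A=\tilde Y^{-1}A\tilde Y$. Then $\hat A^jB=\tilde Y^{-1}A^jBY$, so $(\hat A,B)$ is controllable and $\ker\hat F_j=Y^{-1}\ker F_j$, that is, $\hat E_j=Y^\top E_j$. Condition (\ref{eq:T}) holds for $Y=I$, hence for $Y$ close to $I$. Here $R^u=R^w=R$. Choose $v$ with $Rv\in\hat E\setminus E$, and take $\xi=\hat Fv$. Then $v^w=v\ne v^u$, so the limit (\ref{eq:formula}) exceeds one.

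Finally, if $m\in\{1,d\}$, every controllable pair with input matrix of rank $m$ is balanced. If $1<m<d$, chains of integrators of lengths $d-m+1,1,\dots,1$ form such a pair that is not balanced.
\end{proof}

We turn to the regime in which the instability acts through the population mean.

\begin{proposition}\label{prop:mean}
Consider regime (II) under Assumption \ref{ass}. Suppose that $(A,B)$ and $(\hat A,\hat B)$ are controllable and satisfy (\ref{eq:T}), that $D^u$ is invertible, and that $z\ne0$. Let $\pi$ be the unique vector in the range of $F$ with $F^\top\pi=R^uv^u$. Then there is a unique equilibrium for large $b$, and
\[
\lim_{b\to\infty}\frac{PoA}{b^{2k-1}}=\frac{\displaystyle\int_0^T\big|(R^u)^{-1}B^\top e^{-tA^\top}\pi\big|_{R^w}^2dt+\big|(D^u)^{-1}e^{-TA^\top}\pi\big|_{D^w}^2}{2^{2k-1}\,|v^w|_{R^w}^2}\in(0,\infty).
\]
\end{proposition}

\begin{proof}
The functional $J$ is the same as in regime (I) with $\Lambda=I$, while $h_{var}$ no longer depends on $b$. By (\ref{eq:beta0}), $2SC^{MKV}\sim(2b)^{2k-1}|v^w|_{R^w}^2$, and $v^w\ne0$ because $z\ne0$.

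For the equilibrium we use Lemma \ref{lem:slow} of the appendix, with
\begin{equation}
\tilde\Gamma_0=\int_0^\infty e^{-\tau}e^{-\tau\hat N}\hat B(R^u)^{-1}B^\top e^{-\tau N^\top}d\tau.
\label{eq:Gammatilde}
\end{equation}
The polynomials $B^\top e^{-\tau N^\top}p$ form the space $\bigoplus_{j<k}L_jE_j$. Repeat Step 2 above with $L_j$ and the measure $e^{-\tau}d\tau$ in place of $\ell_j$ and $d\tau$. This shows that $\tilde\Gamma_0$ is invertible, and that $p=\tilde\Gamma_0^{-1}z$ satisfies
\[
(R^u)^{-1}B^\top e^{-\tau N^\top}p=L_{k-1}(\tau)v^u.
\]
Comparing the coefficients of $\tau^{k-1}$ gives $F^\top p=R^uv^u$, so $P_{k-1}p=\pi$. By Lemma \ref{lem:slow}, the equilibrium is unique and $2b^{2-4k}J(a^u)$ tends to the numerator in the statement. That numerator is positive because $\pi\ne0$ and $(A,B)$ is controllable.
\end{proof}

\subsection{\textbf{An Example in Dimension Three}}\label{sub:example}
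Within the class of Corollary \ref{cor}, the scalar conclusion survives for $d\le2$. The next example shows how badly it can fail for $d=3$ and $m=2$. For $\gamma\ge0$, consider
\begin{equation}
\begin{split}
dX^1_t&=(bX^1_t+\alpha^1_t)\,dt+dW^1_t,\\
dX^2_t&=(bX^2_t+\alpha^2_t)\,dt+dW^2_t,\\
dX^3_t&=\big(bX^3_t+X^1_t+(\gamma-1)\bar\mu^1_t+\bar\mu^2_t\big)dt+dW^3_t,
\end{split}
\label{eq:example}
\end{equation}
with $\xi=(0,0,1)$, $f=\frac12(|x|^2+|\alpha|^2)$ and $g=\frac12|x|^2$. The players interact only through the mean state in the drift. Assumption \ref{ass} holds, and both pairs are controllable for every $\gamma$.

\begin{proposition}\label{prop:example}
The game (\ref{eq:example}) has a unique equilibrium for large $b$. If $\gamma>0$, then
\[
\lim_{b\to\infty}PoA=1+\frac1{\gamma^2\big(1+T(1+\gamma^2)\big)},
\]
which takes every value in $(1,\infty)$ as $\gamma$ varies. If $\gamma=0$, then
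\[
PoA\ge(1-o(1))\,\frac{e^{4bT}}{64(1+T)\,b^6}.
\]
\end{proposition}

\begin{proof}
Here $k=\hat k=2$, $F=e_3(1,0)$, $\hat F=e_3(\gamma,1)$, $z=e_3$, $V_1=T$ and $v^w=(\gamma,1)/(1+\gamma^2)$.

\textbf{Case 1:} $\gamma>0$. Condition (\ref{eq:T}) holds and $v^u=(1/\gamma,0)$. The claim is then (\ref{eq:formula}).

\textbf{Case 2:} $\gamma=0$. By (\ref{eq:mkv}) and Step 2 of the proof of Theorem \ref{thm:formula}, $SC^{MKV}\sim4(1+T)b^3$. The system (\ref{eq:u}) reads
\[
\begin{array}{lll}
\dot x^1=bx^1-y^1,&\quad\dot x^2=bx^2-y^2,&\quad\dot x^3=bx^3+x^2,\\[2pt]
\dot y^1=-by^1-x^1-y^3,&\quad\dot y^2=-by^2-x^2,&\quad\dot y^3=-by^3-x^3,
\end{array}
\]
with $x_0=(0,0,1)$ and $y_T=x_T$. The middle column is the optimality system of a scalar regulator started at zero, so its only solution is zero. Hence $x^3_t=e^{bt}$ and
\[
y^3_t=e^{b(2T-t)}+\int_t^Te^{b(2s-t)}ds\ge e^{b(2T-t)}.
\]
The first column is the optimality system for minimizing $\cE(a)+\mathcal L(a)$, where
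\[
\cE(a)=\frac12\int_0^T(|a_t|^2+|\chi_t|^2)dt+\frac12|\chi_T|^2,\qquad
\mathcal L(a)=\int_0^Ty^3_t\chi_t\,dt,\qquad\dot\chi=b\chi+a,\quad\chi_0=0.
\]
This problem is strictly convex and coercive, so there is exactly one equilibrium. Since $\cE$ is quadratic and $\mathcal L$ is linear, the minimizer $a^1$ satisfies $2\cE(a^1)+\mathcal L(a^1)=0$, and the minimum is $-\cE(a^1)$. Minimizing only over the multiples of a given $a\ne0$ therefore yields
\[
SC^{MFG}\ge\cE(a^1)\ge\frac{\mathcal L(a)^2}{4\,\cE(a)}.
\]
Take $a_t=(1-2bt)e^{-bt}$, for which $\chi_t=te^{-bt}$. Then $\cE(a)=(1+o(1))/(4b)$ and $\mathcal L(a)\ge(1-o(1))e^{2bT}/(4b^2)$. Thus $SC^{MFG}\ge(1-o(1))e^{4bT}/(16b^3)$, and the claim follows.
\end{proof}

\begin{remark}
When $\gamma=0$, each player tries to hold $X^3$ down by moving $X^1$, and these efforts cancel in the mean. The control $\alpha^2$ would act on the mean of $X^3$, but no single player gains from using it for that purpose. The zero control has social cost $O(e^{2bT})$, so the equilibrium is exponentially worse even than doing nothing.
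\end{remark}

\section{\textbf{Conclusion}}
The efficiency of strongly unstable scalar games comes from a coincidence of dimensions. Under Assumption \ref{ass}, it extends to generic vector valued games exactly when the number of controls divides the multiplicity of each growth rate (Theorem \ref{thm:div}). For a common rate and a given controllable pair with independent controls, it withstands all small drift interactions exactly when the controllability indices are equal (Corollary \ref{cor}). Theorem \ref{thm:formula} and Proposition \ref{prop:mean} give the exact constants under the transversality condition (\ref{eq:T}) and their other stated hypotheses. We have not classified the games that violate this condition. Proposition \ref{prop:example} shows that their price of anarchy can be exponentially large.

\begin{appendices}
\section{\textbf{Solving the Boundary Value Problems for Large $b$}}\label{app}

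We prove Lemma \ref{lem:layer} together with its counterpart for regime (II).

\begin{lemma}\label{lem:slow}
Consider regime (II) under Assumption \ref{ass}, with both pairs controllable and $\hat k=k$. Suppose that $D^u$ and the matrix $\tilde\Gamma_0$ of (\ref{eq:Gammatilde}) are invertible, and put $\pi=P_{k-1}\tilde\Gamma_0^{-1}z$. For large $b$, (\ref{eq:u}) has a unique solution, and
\[
b^{1-2k}y_t\to e^{-tA^\top}\pi\ \text{ uniformly},\qquad b^{1-2k}x_T\to(D^u)^{-1}e^{-TA^\top}\pi,\qquad b^{2-4k}\int_0^T|x_t|^2dt\to0.
\]
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:layer} and \ref{lem:slow}]
With $\Sigma=B'(R^*)^{-1}(B'')^\top$, both systems have the form
\begin{equation}
\dot x=(b\Lambda+A')x-\Sigma y,\qquad\dot y=-(\theta b\Lambda+A'')^\top y-Q^*x,\qquad y_T=D^*x_T.
\label{eq:ode}
\end{equation}
In Lemma \ref{lem:layer}, $\theta=1$. In Lemma \ref{lem:slow}, $\theta=0$, $\Lambda=I$ and $*=u$, and we use the scalings from the proof of Theorem \ref{thm:formula}. The matrix $\tilde\cA_\eps=(M''_\eps)^{-1}(\theta\Lambda+\eps A'')M''_\eps$ equals $\cA''_\eps$ in the first case and $\cA''_\eps-I$ in the second, so it is analytic.

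Step 1: We construct solutions attached to the initial time. Consider the equation
\begin{equation}
\cA'_\eps\Gamma+\Gamma\tilde\cA_\eps^\top+\eps^2\,\Gamma(M''_\eps)^\top Q^*M'_\eps\Gamma=\cB'_\eps(R^*)^{-1}(\cB''_\eps)^\top.
\label{eq:are}
\end{equation}
At $\eps=0$ the left side is a linear operator in $\Gamma$ with eigenvalues $\lambda_i+\theta\lambda_j>0$. The solution at $\eps=0$ is $\Gamma_0^*$ if $\theta=1$, and $\tilde\Gamma_0$ if $\theta=0$. The implicit function theorem extends it to an analytic solution $\Gamma_\eps$, which is invertible for small $\eps$. Put
\[
\Omega_\eps=\tilde\cA_\eps^\top+\eps^2(M''_\eps)^\top Q^*M'_\eps\Gamma_\eps,\qquad G=\eps M'_\eps\Gamma_\eps(M''_\eps)^\top.
\]
Multiplying (\ref{eq:are}) by $M'_\eps$ on the left and $(M''_\eps)^\top$ on the right gives
\[
(b\Lambda+A')G+G(\theta b\Lambda+A'')^\top+GQ^*G=\Sigma.
\]
Hence $(x_t,y_t)=(G\Phi_tp,\Phi_tp)$ solves the differential equations in (\ref{eq:ode}) for every $p\in\RR^d$, where
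\[
\Phi_t=\exp\big(-t[(\theta b\Lambda+A'')^\top+Q^*G]\big)=(M''_\eps)^{-\top}e^{-bt\Omega_\eps}(M''_\eps)^\top.
\]
Note that $G=O(\eps)$ and
\begin{equation}
G^{-1}=b^{2k-1}(\Pi''_\eps)^\top\Gamma_\eps^{-1}\Pi'_\eps=O(b^{2k-1}).
\label{eq:Ginv}
\end{equation}
Uniformly on $[0,T]$, we have $\Phi_t=O(b^{k-1}e^{-cbt})$ if $\theta=1$, and $\Phi_t=e^{-tA^\top}+O(\eps)$ if $\theta=0$.

Step 2: We construct solutions attached to the terminal time. By the same use of the implicit function theorem,
\[
H(\Lambda+\eps A')+(\theta\Lambda+\eps A'')^\top H+\eps^2H\Sigma H=Q^*
\]
has an analytic solution $H_\eps$, with $H_0=\int_0^\infty e^{-\theta s\Lambda}Q^*e^{-s\Lambda}ds$. Put
\[
\Psi_t=\exp\big(-b(T-t)[\Lambda+\eps A'+\eps^2\Sigma H_\eps]\big)=O(e^{-cb(T-t)}).
\]
Substitution shows that $(x_t,y_t)=(\Psi_t\omega,-\eps H_\eps\Psi_t\omega)$ solves the differential equations for every $\omega\in\RR^d$.

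If $\theta=1$, the symmetric part of $H_0$ is positive definite and that of $D^*$ is positive semidefinite. The symmetric part of $D^*+\eps H_\eps$ is then at least $c\eps I$, so $(D^*+\eps H_\eps)^{-1}=O(b)$. If $\theta=0$, this inverse tends to $(D^u)^{-1}$.

Step 3: We impose the boundary conditions. For the solution
\begin{equation}
x_t=G\Phi_tp+\Psi_t\omega,\qquad y_t=\Phi_tp-\eps H_\eps\Psi_t\omega,
\label{eq:general}
\end{equation}
they read
\[
\omega=\Xi p,\qquad(G+\Psi_0\Xi)p=x_0,\qquad\text{where }\ \Xi=(D^*+\eps H_\eps)^{-1}(I-D^*G)\Phi_T.
\]
The matrices $\Xi$ and $G^{-1}$ are bounded by powers of $b$, and $\Psi_0=O(e^{-cb})$. For large $b$ these equations therefore have a unique solution $(p,\omega)$ for each $x_0$, and
\[
p=G^{-1}x_0+O(e^{-cb}).
\]
Taking $x_0=0$ shows that the map from $(p,\omega)$ to (\ref{eq:general}) is injective. The solution space of the differential equations has dimension $2d$, so every solution has the form (\ref{eq:general}). This proves existence and uniqueness in both lemmas.

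Step 4: We read off the asymptotics. If $\theta=1$, then $\Phi_T$, and hence $\omega$, is $O(e^{-cb})$. Up to exponentially small errors, (\ref{eq:general}) becomes
\[
y_t=b^k(M''_\eps)^{-\top}e^{-bt\Omega_\eps}\Gamma_\eps^{-1}\Pi'_\eps x_0,\qquad x_t=Gy_t,
\]
which gives the expansions in Lemma \ref{lem:layer}. Equation (\ref{eq:are}) says that
\[
-\Gamma_\eps\Omega_\eps=\cA'_\eps\Gamma_\eps-\cB'_\eps(R^*)^{-1}(\cB''_\eps)^\top,
\]
so $\dot\zeta^*_\eps=\cA'_\eps\zeta^*_\eps+\cB'_\eps\beta^*_\eps$. Integrating the derivative of $e^{-\tau\cA'_\eps}\zeta^*_\eps(\tau)$ over $\RR_+$ gives (\ref{eq:moments}).

If $\theta=0$, then (\ref{eq:Ginv}) gives $b^{1-2k}p\to\pi$, and hence $b^{1-2k}\omega\to(D^u)^{-1}e^{-TA^\top}\pi$. Since $G=O(\eps)$, $\Psi_T=I$ and $\int_0^T|\Psi_t|^2dt=O(\eps)$, the three limits in Lemma \ref{lem:slow} follow from (\ref{eq:general}).
\end{proof}
\end{appendices}

\end{document}
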